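# Stale Experience, Complex Environment: The Price of Replay with Agent States

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic $Q$-learning that uses each transition once is known to work in every environment: after polynomially many timesteps, its per-period loss is within a constant multiple of the distortion of its state representation. We determine what becomes of this guarantee when transitions are replayed. For an agent with planning horizon $\tau$, step size $\alpha$, and a buffer of $W$ transitions, the answer is governed by one number,
$$\kappa=1+\tau\min\{\alpha W,1\}^2 .$$
The worst-case per-period loss is $\kappa$ times the distortion, up to absolute constants. Even with zero distortion, reaching loss $\epsilon$ can take time $\epsilon^{-\Omega(\kappa)}$, and this exponent is tight when $\alpha W\le1$. The guarantee therefore survives exactly when $\alpha W=O(\tau^{-1/2})$, and once $\alpha W\ge1$, learning time can be exponential in the horizon. We also exhibit a finite Markov decision process in which a model-based agent that keeps all its data permanently loses order $\tau$ times the distortion. Finally, we show that the guarantee is restored for every buffer size if replay is allowed only to lower action values.

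## 1 Introduction

Many successful reinforcement learning agents store their experience and learn from it repeatedly (Lin, 1992; Mnih et al., 2015). If the agent's state is Markov, the reason is clear: an old transition is as good a sample as a new one. But an agent in a complex environment does not have a Markov state.

Dong, Van Roy and Zhou (2022) showed that an agent can do without one. Their version of $Q$-learning needs only a state that approximately predicts optimal action values, and it eventually loses no more than a constant multiple of the prediction error. Classical bounds for approximate dynamic programming multiply that error by the planning horizon. Their agent, however, never revisits a transition, and it periodically discards what it has learned. They regard the discarding as a convenience of analysis and ask for agents that phase out past data more gradually.

This paper asks how long an agent can afford to keep using its data. Old data might seem harmless, since the optimal action values satisfy Bellman's equation at every history, however long ago it occurred. We show that it is not harmless, and we quantify the harm.

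### 1.1 Complex Environments

We use the formulation of Dong et al. (2022). At time $t$ the agent takes an action $A_t$ from a finite set $\mathcal A$ and receives an observation $O_{t+1}$. The distribution of $O_{t+1}$ may depend arbitrarily on $A_t$ and the history $H_t=(A_0,O_1,\dots,A_{t-1},O_t)$.

The agent summarizes history by an *aleatoric state* $S_t$ in a finite set $\mathcal S$, updated by a fixed rule $S_{t+1}=f(S_t,A_t,O_{t+1})$. It earns reward $R_{t+1}=r(S_t,A_t,O_{t+1})\in[0,1]$. We write $S(h)$ for the state produced by history $h$, and set $Z_t=(S_t,A_t)$. The symbols $\mathcal S$ and $\mathcal A$ also denote cardinalities.

### 1.2 Policies and Performance

Let $\lambda_\pi(h,T)$ be the expected average reward of policy $\pi$ over the $T$ steps following $h$. Put $\lambda_\pi=\liminf_T\lambda_\pi(H_0,T)$ and $\lambda_*=\sup_\pi\lambda_\pi$. The *reward averaging time* $\tau_\pi$ is the least number such that $|\lambda_\pi(h,T)-\lambda_\pi|\le\tau_\pi/T$ for all $h$ and $T$. The agent's regret relative to $\pi$ is
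$$\mathrm{Regret}_\pi(T)=\mathbb E\sum_{t<T}(\lambda_\pi-R_{t+1}).$$
We write $\mathrm{Regret}(T)$ when $\lambda_*$ replaces $\lambda_\pi$.

A planning horizon $\tau\ge1$ determines a discount factor $\gamma=1-1/\tau$ and optimal discounted values $Q_*(h,a)$ and $V_*(h)$. The *distortion* is
$$\Delta_\tau=\max_{s,a}\Big(\sup_{h:S(h)=s}Q_*(h,a)-\inf_{h:S(h)=s}Q_*(h,a)\Big).$$

### 1.3 A Replay Agent

We study tabular $Q$-learning with optimistic initialization and uniform replay. Throughout, $V_t(s)=\max_aQ_t(s,a)$.

**Algorithm 1** (`replay_q_learning`). The inputs are $\tau$, a step size $\alpha\in(0,1]$, a buffer size $W$, and a minibatch size $M$. Set $Q_0\equiv\tau$. For $t=0,1,\dots$:

1. Take an action $A_t\in\arg\max_aQ_t(S_t,a)$ and record $R_{t+1}$ and $S_{t+1}$.
2. Draw $M$ indices independently and uniformly from $\{t-W+1,\dots,t\}$, ignoring negative ones.
3. For each state-action pair $z$, set
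$$Q_{t+1}(z)=Q_t(z)+\frac\alpha M\sum_{i\text{ drawn}:\,Z_i=z}\big(R_{i+1}+\gamma V_t(S_{i+1})-Q_t(z)\big).$$

Entries remain in $[0,\tau]$. Our results hold for every $M$, and for every tie-breaking rule based on past states, actions, rewards and internal randomness. Taking $W=1$ gives ordinary $Q$-learning.

In expectation, each transition receives total step size $\alpha$, whatever the buffer size. What $W$ changes is how far the table can move while a transition is still in use. We call $m=\alpha W$ the *staleness*, and put
$$\mu=\min\{m,1\},\qquad \kappa=1+\mu^2\tau .$$

### 1.4 Example: Two Doors

A small example shows how true records can support a false plan. A hall leads to one of two doors, and each door opens onto a room. At a door, the agent can enter for free or pay a toll to return to the hall. One room yields slightly less reward than the other, by an amount of order $\Delta$ per step. The optimal value is the same at every history, so a toll is never worth paying.

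Consider an agent that fits a Markov model to everything it has seen and plans with horizon $\tau$. Its model says that one room is better by order $\tau\Delta$, and that the hall often leads to that room's door. Shown the other door, it pays to try again. The environment shows the same door until the agent gives up, and then exchanges the roles of the rooms. By then the agent has many new records of the hall leading to the door it now wants, so it resumes paying.

Each disappointment supplies the evidence for the next, and the agent loses order $\tau\Delta$ per step forever. Appendix A gives the details.

## 2 Contributions and Related Literature

### 2.1 Performance Analysis

The agent of Dong et al. (2022) satisfies
$$\mathrm{Regret}_\pi(T)\le 3T\sup_{\tau\ge\tau_\pi}\Delta_\tau+\tilde O\big((\sqrt{\mathcal{SA}}+\tau_\pi)T^{4/5}+\mathcal{SA}T^{1/5}+\tau_\pi^5\big).$$
Both the coefficient of distortion and the exponent of $T$ are absolute constants. We show that replay changes the first to $\Theta(\kappa)$ and, for $m\le1$, the second to $1-\Theta(1/\kappa)$. To our knowledge, these are the first regret bounds for experience replay in arbitrary environments. They also appear to give the first proof that replay can slow learning exponentially when optimal action values are exactly representable.

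Van Roy (2006) showed that state aggregation can lose order $\tau\Delta_\tau$ when states are weighted by a fixed distribution, but only $O(\Delta_\tau)$ at a fixed point weighted by its own policy. One might hope that an agent trained solely on its own greedy behavior inherits the second bound. Our lower bounds show that it need not.

### 2.2 Replay and Non-Markov States

Convergence guarantees for replay, such as those of Szlak and Shamir (2021) and Agarwal et al. (2022), assume Markov states. Zhang and Sutton (2017) and Fedus et al. (2020) observed empirically that large buffers or old data can hurt. Liu and Zou (2018) modeled replay by its averaged dynamics, as we do, and found slowdowns in particular examples.

Majeed and Hutter (2018) and Eberhard et al. (2026) study forms of $Q$-learning with non-Markov states. Step sizes that favor recent data are central to Jin et al. (2018) and Tian et al. (2021).

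On the model-based side, Ortner et al. (2014) treat states that approximately predict transitions, and Abel et al. (2018) show that abstraction can break R-max. Nyarko (1991) showed that learning with a misspecified model can cycle forever. Our example shows that such cycling can multiply the loss by the horizon.

### 2.3 Qualitative Insights

Along a stretch of experience that returns to its starting state, the value terms in the temporal differences cancel, apart from discounting. An agent that keeps receiving poor rewards must therefore keep lowering its table, and optimism limits how long this can go on.

The cancellation fails under replay. Once a recorded action is no longer greedy, the transition into a state is credited with one entry and the transition out is debited with a smaller one. The difference is value created from nothing. Unlike the overestimation studied by Thrun and Schwartz (1993), it requires no random error. It can be compounded through a chain of states and spent on poor actions. An energy inequality shows that this compounding is, up to constants, the worst that can happen.

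## 3 Value Functions

Fix $\tau$, and discard states that no history produces. Let $q(s,a)$ be the midpoint of the supremum and infimum in the definition of $\Delta_\tau$. Put $v(s)=\max_aq(s,a)$ and $g(s,a)=v(s)-q(s,a)$. Then $q$ and $v$ approximate $Q_*$ and $V_*$ to within $\Delta_\tau/2$.

Dong et al. (2022) show that the discounted value of a policy $\pi$ at any history is within $\tau_\pi$ of $\tau\lambda_\pi$. Hence
$$V_*(h)\ge\tau\lambda_\pi-\tau_\pi\quad\text{for all }h\text{ and }\pi.\tag{1}$$

**Lemma 1.** *For every agent, $\mathrm{Regret}_\pi(T)\le\mathbb E\sum_{t<T}g(Z_t)+(\Delta_\tau+\tau_\pi/\tau)T+\tau$.*

**Proof.** Bellman's equation gives
$$\mathbb ER_{t+1}\ge\mathbb E\big[V_*(H_t)-V_*(H_{t+1})+V_*(H_{t+1})/\tau-g(Z_t)\big]-\Delta_\tau .$$
Sum over $t$ and apply (1). ∎

Let $\mathcal F_i$ be generated by the states, actions, rewards and internal randomness up to the choice of $A_i$. Write
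$$R_{i+1}+\gamma v(S_{i+1})-q(Z_i)=\beta_i+\xi_i,$$
where $\beta_i$ is the conditional mean given $\mathcal F_i$. Bellman's equation gives $|\beta_i|\le\Delta_\tau$, and clearly $|\xi_i|\le\tau$.

Let $B_t=\{i\ge0:t-W<i\le t\}$ be the buffer. The *shadow table* is the table obtained from the same transitions with the noise removed. It is defined by $\bar Q_0\equiv\tau$, $\bar V_t=\max_a\bar Q_t(\cdot,a)$, and
$$\bar Q_{t+1}(z)=\bar Q_t(z)+\frac\alpha W\sum_{i\in B_t:\,Z_i=z}\big(R_{i+1}-\xi_i+\gamma\bar V_t(S_{i+1})-\bar Q_t(z)\big).\tag{2}$$
Put $\iota=\log(4\mathcal{SA}T^3)$ and $\zeta=4\tau^2\sqrt{\alpha\iota}$.

**Lemma 2.** *However actions are selected, $\bar Q_t\ge q-\tau\Delta_\tau$ for all $t$. If $\alpha\iota\le1/4$, there is an event $\mathfrak E$ of probability at least $1-1/T$ on which $\|Q_t-\bar Q_t\|_\infty\le\zeta$ for all $t\le T$.*

On $\mathfrak E$, the actions of Algorithm 1 are within $2\zeta$ of greedy for the shadow table. Our upper and lower bounds for Algorithm 1 are both deterministic consequences of this fact and (2).

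## 4 Agent Design and Performance Analysis

The letters $c$ and $C$ denote positive absolute constants whose values may change between statements. Proofs are in the appendices.

### 4.1 What Replay Can Cost

**Theorem 3.** *Let $p=2+\tau\log(1+16m^2)$. In every environment, for all $\pi$ and $T\ge1$, Algorithm 1 satisfies*
$$\frac{\mathrm{Regret}_\pi(T)}T\le\frac{\tau_\pi}\tau+C\kappa\big(\Delta_\tau+\tau^2\sqrt{\alpha\iota}\big)+C\tau\left(\frac{\tau\mathcal{SA}(W+1/\alpha)}T\right)^{1/p}.$$

The term $\tau_\pi/\tau$ is the cost of discounting. The term containing $\sqrt{\alpha\iota}$ is the cost of noise, which a polynomially small step size makes negligible. If $m=O(\tau^{-1/2})$, then $\kappa$ and $p$ are bounded, and the agent comes within a constant multiple of distortion in polynomial time.

### 4.2 What Replay Does Cost

The next theorem is our main result. It shows that the dependence on staleness is real, both in the coefficient and in the exponent.

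**Theorem 4.** *There are constants $c,C$ such that the following holds for Algorithm 1 whenever $\kappa\ge C$. Let $n=\lceil m\rceil$.*

*(a) For every $\Delta\in(0,1/\tau]$, there is an environment with two actions, at most $Cn\mu^{-1}\log\tau$ aleatoric states, and distortion at most $\Delta$ at every horizon, in which*
$$\mathrm{Regret}(T)\ge c\,\kappa\,\Delta\,T$$
*for all $T\ge W(n\tau/\Delta)^C$ satisfying $\alpha\log T\le(\Delta/\tau)^C$.*

*(b) For every $\epsilon\in(0,c\mu]$, there is a deterministic environment with two actions, at most $Cn\mu\tau\log(1/\epsilon)$ aleatoric states, and zero distortion at every horizon, in which*
$$\mathrm{Regret}(T)\ge\epsilon T$$
*for all $T$ satisfying $W(n\tau/\epsilon)^C\le T\le W\epsilon^{-c\kappa}$ and $\alpha\log T\le(\epsilon/\tau)^C$.*

*In both environments, some optimal policy has reward averaging time zero.*

The conditions on $\alpha\log T$ place us in the regime where the noise term of Theorem 3 is negligible. The discounting term vanishes, so neither noise nor discounting explains the loss.

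For a concrete case, take $m=1$ and a small constant $\epsilon$. Part (b) gives an environment with $O(\tau)$ aleatoric states in which the table can represent $Q_*$ exactly. Yet for sufficiently small $\alpha$, the agent is still losing a constant per step at time $We^{c\tau}$. With the same step size and no replay, Theorem 3 gives small average loss after $W\,\mathrm{poly}(\tau)$ steps.

**Corollary 5.** *Fix $\tau$ and $m$ with $\kappa\ge C$, and for duration $T$ take $W=\lceil\sqrt T\rceil$ and $\alpha=m/W$. Let $\mathcal R(T,\Delta)$ be the supremum of $\mathrm{Regret}_\pi(T)-\tau_\pi T/\tau$ over all policies and all environments with two actions, at most $\log^2T$ aleatoric states, and $\Delta_\tau\le\Delta$. For $0<\Delta\le1/\tau$ and all sufficiently large $T$,*
$$c\kappa\Delta T\le\mathcal R(T,\Delta)\le C\kappa\Delta T,\qquad T^{1-C/\kappa}\le\mathcal R(T,0)\le T^{1-c/p}.$$

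This follows from the two theorems, taking $\epsilon=T^{-1/(2c\kappa)}$ in Theorem 4(b). When $m\le1$ we have $p\le16\kappa$, so the exponents match.

### 4.3 Keeping Everything

The environments of Theorem 4 are tailored to $\alpha$ and $W$. For an agent that never forgets, the example of Section 1.4 suffices. A *certainty-equivalent* agent estimates a Markov model on $\mathcal S$ by empirical averages over its whole past, and acts greedily for that model with horizon $\tau$.

**Theorem 6.** *For $\tau\ge10$ and $0<\Delta\le1/\tau$, there is a Markov decision process with $O(\tau)$ states, aggregated into seven aleatoric states with distortion at most $\Delta$ at every horizon, in which the average reward of the certainty-equivalent agent of Appendix A converges almost surely to $\lambda_*-\tau\Delta/200$.*

This agent is given the true dynamics at every state where its choice matters, so its failure is not one of exploration.

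### 4.4 Guarded Replay

The failures above arise because old transitions hold values up. This suggests a repair.

**Algorithm 2** (`guarded_replay`). Keep two tables $Q$ and $\tilde Q$, both initially equal to $\tau$. At each step:

1. Act greedily with respect to $Q$.
2. Apply the ordinary $Q$-learning update, with step size $\alpha$, to $Q$.
3. Apply the replay update of Algorithm 1 to $\tilde Q$.
4. Replace $Q$ by $\min\{Q,\tilde Q\}$.

**Theorem 7.** *In every environment, for all $W$, $\pi$ and $T\ge1$, Algorithm 2 satisfies*
$$\mathrm{Regret}_\pi(T)\le\big(\tau_\pi/\tau+2\Delta_\tau+13\tau\sqrt{\alpha\iota}\big)T+4\tau\mathcal{SA}/\alpha .$$

Any optimism that replay removes is removed from $Q$ at once, yet the bound does not involve $W$. Updates that only lower values are familiar from Strehl et al. (2006) and Azar et al. (2017).

## 5 Closing Remarks

In a complex environment, uniform replay multiplies the cost of distortion by $1+\tau\min\{\alpha W,1\}^2$, and the same number enters the exponent of the learning time. To keep the guarantee of single-use $Q$-learning, this agent must forget each transition within $O(1/(\alpha\sqrt\tau))$ steps.

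Our lower bounds concern specific, standard agents. As Theorem 7 shows, they do not apply to every way of reusing data. They are worst-case statements with unoptimized constants. For $m>1$, the upper and lower exponents differ by a factor of order $\log(2m)$, and the construction uses a number of states proportional to $m$. We do not treat prioritized replay or generalization across states.

## Appendix A. The Two Doors Example

### A.1 Environment Dynamics

Let $X=\tau\Delta$ and $K=\lceil1000\tau\rceil$. The aleatoric states are a hall and, for each sign, a door, a gauge and a room. The environment keeps a sign $\sigma$, and the agent starts in the hall. There are two actions, and each reward is $1/2$ minus any charge.

- The hall leads to door $-\sigma$.
- At a door, the agent may pay $X/100$ to return to the hall. Otherwise it enters that door's room for free, $\sigma$ flips, and a lap begins.
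- A *lap* consists of $K$ steps in the room entered, followed by $K$ steps in the other room.
- At each step in room $-\sigma$, one action is charged $\Delta$. It is chosen by a fair coin that appears in the preceding observation but not in the aleatoric state.
- At gauge $\sigma$, the agent may pay $X/8$ to begin a lap in room $\sigma$, or begin one in room $-\sigma$ for free.
- A paid lap ends in the hall. Every other lap ends at gauge $\sigma$.

This is a Markov decision process with $O(K)$ states. Every history has an uncharged action. Thus $\lambda_*=1/2$, and for every discount factor, $V_*$ is constant and $V_*-Q_*$ equals the charge. The distortion is therefore at most $\Delta$.

The agent is given the rewards and transitions at doors and gauges. It estimates those of the hall and rooms, pooling the two actions, which are equivalent for an agent that ignores the coin. Estimates for unvisited states are arbitrary.

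### A.2 Proof of Theorem 6

Call the period between successive flips of $\sigma$ a *phase*. If the agent eventually alternates between the hall and a door forever, it pays $X/100$ every second step and we are done. So suppose it completes infinitely many laps.

Let $y$ be the model's optimal value function minus $\tau/2$. After the first lap, $-X\le y\le0$. Between laps, exactly a fraction $1/K$ of a room's recorded transitions leave it. If $\hat c$ is the room's mean recorded charge, Bellman's equation gives
$$|y(\text{room})+\tau\hat c|\le\tau X/K\le X/1000 .$$
Let $d=y(\text{room }\sigma)-y(\text{room }{-\sigma})$, and let $\theta$ be the fraction of completed laps run under the current sign. By the strong law of large numbers, almost surely
$$|d-X(\theta-1/2)|\le X/500+o(1).\tag{3}$$

At the gauge, paying is greedy exactly when $\gamma d\ge X/8$. By (3), it is eventually the only greedy action whenever $\theta\ge3/4$. Every phase therefore reaches the hall, and there are infinitely many phases. The number $\ell_k$ of laps through phase $k$ eventually satisfies $\ell_k\le4\ell_{k-1}+2$, so $\ell_k=O(4^k)$.

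One lap changes $\theta$ by $o(1)$. Hence in late phases, (3) gives $d\ge X/10$ throughout the visits to the hall. Let $\hat p$ be the recorded frequency with which the hall has led to door $\sigma$. Since the agent may enter at either door and $y\le0$,
$$y(\text{hall})\ge\gamma^2\big(y(\text{room }{-\sigma})+\hat pd\big)\ge y(\text{room }{-\sigma})+\hat pd .$$
At door $-\sigma$, the advantage of paying is thus at least $\gamma\hat pd-X/100$, which is positive when $\hat p\ge1/7$.

A late phase therefore ends only when its door has been shown more than six times as often as the other. So the number of hall visits through phase $k$ is $\Omega(6^k)$. The fraction of time spent alternating between hall and door tends to one, and the agent pays at all but one door visit per phase. Its average charge tends to $X/200$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 2

By (2), each entry of $\bar Q_{t+1}-q$ is a convex combination of its previous value and terms $\beta_i+\gamma(\bar V_t-v)(S_{i+1})$. Since $-\Delta_\tau-\gamma\tau\Delta_\tau=-\tau\Delta_\tau$, the first claim follows by induction.

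For the second claim we separate out the noise, as in Tsitsiklis (1994). Fix $z$ and let $a_t=\frac\alpha W|\{i\in B_t:Z_i=z\}|$. The table $Q_t$ obeys (2) with the additional term
$$b_t=\frac\alpha W\sum_{i\in B_t:\,Z_i=z}\xi_i+\alpha\chi_t .$$
Here $\chi_t$ is the minibatch sampling error. It is conditionally centered, is bounded by $2\tau$, and has conditional second moment at most $\tau^2a_t/\alpha$.

Suppose martingale differences $Y_t$ are bounded by $2\tau$ and have conditional second moments at most $\tau^2f_t$, with $f_t$ predictable. Let $\theta=\sqrt{\alpha\iota}/\tau$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the variable $\exp\sum_{t\in I}(\pm\theta Y_t-\theta^2\tau^2f_t)$ has mean at most one for each fixed interval $I$. So with probability at least $1-2e^{-\iota}$,
$$\Big|\sum_{t\in I}Y_t\Big|\le\tau\sqrt{\alpha\iota}\Big(\sum_{t\in I}f_t+1/\alpha\Big).$$
Let $\mathfrak E$ be the event that this holds for $\chi_t$ and for $\xi_t\mathbf 1\{Z_t=z\}$, for all $z$ and all intervals in $[0,T)$. Its probability is at least $1-1/T$.

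Grouping the terms $\xi_i$ by their lag $t-i$ shows that, on $\mathfrak E$,
$$\Big|\sum_{t\in I}b_t\Big|\le2\tau\sqrt{\alpha\iota}\Big(\sum_{t\in I}a_t+1\Big).$$
Define $N_0(z)=0$ and $N_{t+1}(z)=(1-a_t)N_t(z)+b_t$. Then $N_t(z)=\sum_{r<t}\omega_rb_r$, where $\omega_r=\prod_{r<r'<t}(1-a_{r'})$. These weights are nondecreasing in $r$ and at most one, so they form a mixture of indicators of intervals. Also $\sum_r\omega_ra_r\le1$. Hence
$$\|N_t\|_\infty\le4\tau\sqrt{\alpha\iota}=\zeta/\tau.\tag{4}$$

Each entry of $Q_{t+1}-\bar Q_{t+1}-N_{t+1}$ is a convex combination of its previous value and terms $\gamma(V_t-\bar V_t)(S_{i+1})$. By induction, it is at most $\gamma\zeta$ in absolute value. Adding (4) finishes the proof. ∎

### B.2 Proof of Theorem 3

Put
$$\bar\Delta=\Delta_\tau+2\zeta,\qquad X=\tau\bar\Delta,\qquad\Lambda=\mathcal{SA}(W+1+1/\alpha),\qquad\epsilon_T=\tau(\tau\Lambda/T)^{1/p}.$$
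Regret never exceeds $T$, so we may assume $\bar\Delta\le1$ and $\tau\Lambda\le T$. In particular $\alpha\le\alpha\iota\le1/4$. The complement of $\mathfrak E$ contributes at most $\tau$ to the bound in Lemma 1. It suffices to show that, on $\mathfrak E$,
$$\sum_{t<T}g(Z_t)\le C(\kappa\bar\Delta+\epsilon_T)T.\tag{5}$$

Let $x_t=\bar Q_t-q$ and $y_t=\bar V_t-v-2\zeta$. Then $x_t,y_t\ge-X$ and $x_0,y_t\le\tau$. Since actions are within $2\zeta$ of greedy,
$$y_t(S_t)\le x_t(Z_t)-g(Z_t).\tag{6}$$

To each pair $(i,t)$ with $i\in B_t$, attach the quantities
$$u=x_t(Z_i),\qquad y=y_t(S_{i+1}),\qquad g=g(Z_i),\qquad w=\beta_i+\gamma(y+2\zeta).$$
They satisfy $-X\le w\le\gamma y+\bar\Delta$, and (2) becomes
$$x_{t+1}(z)=x_t(z)+\frac\alpha W\sum_{i\in B_t:\,Z_i=z}(w-u).\tag{7}$$
Write $\langle\cdot\rangle=\frac1W\sum_{t<T}\sum_{i\in B_t}(\cdot)$, so that $\langle1\rangle\le T$.

#### B.2.1 Telescoping with Stale Actions

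For a function $\psi$, let $D_t=\sum_z|\psi(x_{t+1}(z))-\psi(x_t(z))|$ and $D=\sum_{t<T}D_t$.

**Lemma 8.** *If $\psi$ is nonnegative, nondecreasing and convex, then*
$$\langle\psi(y)\rangle\le\langle\psi(u-g)\rangle+WD+\psi(\tau),\qquad\sum_{i\le T-W}\psi(x_i(Z_i))\le\langle\psi(u)\rangle+WD .$$

**Proof.** Take $i\in B_t$ with $t<T-1$. We claim that
$$\psi(y_t(S_{i+1}))\le\psi\big(x_{t+1}(Z_{i+1})-g(Z_{i+1})\big)+\sum_{r=i}^tD_r .\tag{8}$$
Choose a pair $z$ at state $S_{i+1}$ with $y_t(S_{i+1})=x_t(z)-g(z)-2\zeta$. By convexity, shifting the arguments of $\psi$ downward can only shrink its increments.

If $z=Z_{i+1}$, then (8) follows by moving this entry from time $t$ to time $t+1$. Otherwise, move entry $z$ from time $t$ to time $i+1$, apply (6), and move entry $Z_{i+1}$ from time $i+1$ to time $t+1$. The two entries are distinct, so their total variation is at most $\sum_{r=i}^tD_r$. This proves (8).

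Now sum (8), matching $(i,t)$ with $(i+1,t+1)$. For each lag, each $D_r$ appears at most $W$ times. The terms with $t=T-1$ contribute at most $\psi(\tau)$. This gives the first inequality. The second follows in the same way from $\psi(x_i(Z_i))\le\psi(x_t(Z_i))+\sum_{i\le r<t}D_r$. ∎

#### B.2.2 An Energy Inequality

For $m\to0$, the next lemma is a pathwise form of the on-policy contraction of Tsitsiklis and Van Roy (1997). Its point is that staleness enters only at second order.

**Lemma 9.** *If $\varphi$ is nonnegative, nondecreasing and convex, then*
$$\langle\varphi(y)^2\rangle+\tfrac14\big\langle(\varphi(w)-\varphi(u))^2\big\rangle\le(1+16m^2)\langle\varphi(w)^2\rangle+\Lambda\varphi(\tau)^2 .$$
*The same holds with $\sum_{i\le T-W}\varphi(x_i(Z_i))^2$ in place of the first term.*

**Proof.** Let $\psi=\varphi^2$, $U=\varphi(u)$, $F=\varphi(w)$, $d=F-U$, and $G=2Ud+\alpha d^2$. Applying Jensen's inequality to (7), first for $\psi$ and then for $\varphi$, gives
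$$\psi(x_{t+1}(z))-\psi(x_t(z))\le\frac1W\sum_{i\in B_t:\,Z_i=z}\big((U+\alpha d)^2-U^2\big)=\frac\alpha W\sum_{i\in B_t:\,Z_i=z}G .$$
The sum of $\psi$ over all entries is nonnegative and starts at no more than $\Psi=\mathcal{SA}\varphi(\tau)^2$. Therefore $\alpha\langle G\rangle\ge-\Psi$ and $D\le2\alpha\langle G_+\rangle+\Psi$. By Lemma 8, either version of the first term is at most
$$\langle U^2+G+2mG_+\rangle+\Lambda\varphi(\tau)^2 .$$

Now $U^2+G=F^2-(1-\alpha)d^2$. Also $G\le0$ when $d\le0$, and $G\le2Fd$ when $d>0$. Thus $2mG_+\le4mF|d|\le16m^2F^2+d^2/4$. Since $\alpha\le1/2$, the lemma follows. ∎

#### B.2.3 Finishing the Proof

Take $\varphi(x)=(x-X)_+^{p/2}$. Since $w-X\le\gamma(y-X)$, we have $\varphi(w)^2\le\gamma^p\varphi(y)^2$. Our choice of $p$ gives $(1+16m^2)\gamma^p\le\gamma$. Lemma 9 then yields
$$\langle(y-X)_+^p\rangle\le T\epsilon_T^p,\qquad\sum_{i\le T-W}(x_i(Z_i)-X)_+^p\le T\epsilon_T^p .\tag{9}$$
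By (6), $g(Z_i)\le2X+(x_i(Z_i)-X)_+$. Hölder's inequality gives
$$\sum_{t<T}g(Z_t)\le(2X+\epsilon_T)T+W\tau .$$
This proves (5) when $m\ge1$.

Now let $m<1$. Apply Lemma 8 with $\psi(x)=(x+X+\tau)_+$, for which $D\le\alpha\langle|w-u|\rangle$. This gives
$$\langle g\rangle\le\langle u-y\rangle+m\langle|w-u|\rangle+3\tau .$$
We have $w\le y+2\bar\Delta$, and summing (7) gives $\langle u-w\rangle\le2\tau\mathcal{SA}/\alpha$. Hence
$$\sum_{t<T}g(Z_t)\le\langle g\rangle+W\tau\le2\bar\Delta T+m\langle|w-u|\rangle+3\tau\Lambda.\tag{10}$$

To bound the middle term, apply Lemma 9 with $\varphi(x)=(x+X)_+$. Here $\varphi(w)\le\gamma\varphi(y)+(1-\gamma)2X$, so $\varphi(w)^2\le\varphi(y)^2+4X^2/\tau$. By (9), $\langle\varphi(y)^2\rangle\le T(2X+\epsilon_T)^2$. Therefore
$$\tfrac14\langle(w-u)^2\rangle\le16m^2(2X+\epsilon_T)^2T+68X^2T/\tau+4\tau^2\Lambda .$$
By the Cauchy–Schwarz inequality,
$$m\langle|w-u|\rangle\le C\big(m^2\tau\bar\Delta+m\sqrt\tau\,\bar\Delta+\epsilon_T\big)T .$$
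Since $m\sqrt\tau\le\kappa$, substituting in (10) proves (5). ∎

### B.3 Proof of Theorem 4

We first drive the shadow table to a prescribed configuration. We then operate a ladder of states, each rung of which passes on slightly more value than it receives. The value arriving at the bottom sustains a costly action.

Set $\Delta=0$ in part (b). Since $\kappa$ is large, we may assume $\tau\ge100$ and $1/\mu\le\sqrt\tau$.

#### B.3.1 The Environment

The actions are $1$ and $2$. Observations reveal the reward and the next aleatoric state. Each reward is $1/2$ minus a charge, and there are two kinds of charge.

- At *toll states*, action 1 has a fixed charge of at most $1/4$.
- At an *idle state* $o$, one action is charged $\Delta$. It is selected by a coin, as in Appendix A. In part (b), the coin is omitted.

The process begins in a state that leads to $o$ and is never revisited. Whatever the transitions, every history has an uncharged action. So $\lambda_*=1/2$, an optimal policy has averaging time zero, and the distortion is at most $\Delta$ at every horizon. Regret equals the expected total charge.

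The next state will be a deterministic function of past states and actions. The reward $R_{i+1}-\xi_i$ in (2) is then $1/2$ minus the mean charge, so the environment can compute the shadow table and react to it. If a history ever contradicts the script below, the environment moves to $o$ forever. We argue on $\mathfrak E$, where this does not happen before time $T$.

Write $x=\bar Q-\tau/2$ and $y(s)=\max_ax(s,a)$. Initially $x\equiv\tau/2$. A recorded transition $(s,a)\to s'$ has temporal difference
$$\gamma y(s')-x(s,a)-(\text{mean charge}),$$
which is at most $\tau$ in absolute value. The transition is applied $W$ times with step size $\alpha/W$, so it moves its entry by at most $\alpha\tau$ in total.

#### B.3.2 Preparing the Table

**Lemma 10.** *Let $0<\delta\le1$, $\alpha\tau\le\delta/8$ and $\zeta\le\mu\delta/(16\tau)$. Suppose each state $s$ in a set $\mathcal S'\not\ni o$ has its own helper state and prescribed values $x^\circ(s,1)\ge x^\circ(s,2)$ in $[4\delta-\tau\Delta/4,\ \tau/100]$. Then the environment can bring all these entries within $\delta$ of their prescribed values in $W|\mathcal S'|(\tau/\delta)^{O(1)}$ steps, ending with only transitions $o\to o$ in the buffer.*

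**Proof.** *Cooling.* Hold the agent at $o$ until the buffer contains only self-loops, and continue to hold it there. Shift both entries of $o$ up by $\tau\Delta/2$, and let $Y$ be the larger. Each update moves a shifted entry toward $\gamma Y$, so $Y_+$ does not increase.

Suppose $Y=Y_0\ge\delta$ at some time. Some action is taken at least $W/2$ times in the next $W$ steps. After $W$ further steps, its shifted entry is at most
$$\gamma Y_0+e^{-m/2}Y_0/\tau\le(1-\mu/4\tau)Y_0=:Y_1,$$
and it remains at most $Y_1$. If this action is taken again in the following $W$ steps, then $Y\le Y_1+2\zeta$. If not, the other entry is at most $Y_1$ after another $W$ steps. Thus $4W$ steps reduce $Y$ by a factor $1-\mu/8\tau$, and $W(\tau/\delta)^{O(1)}$ steps bring $Y$ to at most $\delta$.

*Probes.* A probe of $s$ begins after cooling. It makes $k'=\lfloor\delta/(8\alpha\tau)\rfloor$ excursions from $o$ through $s$ and back, and then cools again. It moves the entries of $s$ by at most $\delta/8$, and $Y\le2\delta$ throughout. So a transition from $s$ to $o$ has temporal difference at most $-\delta$, provided its entry is at least $x^\circ(s,2)-\delta$.

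*First stage.* While $y(s)>x^\circ(s,2)$, run probes in which both actions lead from $s$ to $o$. An entry changes only in a probe during which it is within $2\zeta\le\delta/8$ of greedy. Hence neither entry falls below $x^\circ(s,2)-3\delta/8$. Each probe lowers their sum by at least $\alpha k'\delta\ge\delta^2/(16\tau)$, so the stage takes $O(\tau^2/\delta^2)$ probes.

*Second stage.* While $x(s,1)<x^\circ(s,1)$, run probes in which action 2 leads to $o$, and action 1 leads to the helper and then to $o$. As long as $y(\text{helper})\ge\tau/4$, transitions with action 1 have temporal difference at least $\tau/5$. The entry $x(s,1)$ rises by at most $\tau/30$ in total, and the helper loses at most five times as much. The helper's value therefore stays above $\tau/4$.

The entry $x(s,2)$ only falls, and only in probes during which it is at least $x(s,1)-2\zeta$. It therefore stays above $x^\circ(s,2)-\delta$. Each probe raises $x(s,1)-x(s,2)$ by at least $\alpha k'\delta$, so this stage also takes $O(\tau^2/\delta^2)$ probes. Treating the states one at a time proves the lemma. ∎

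#### B.3.3 The Ladder

Let $b>0$ be a sufficiently small absolute constant. In this subsection and the next two, constants implicit in $O(\cdot)$ do not depend on $b$. Let $k$ be the largest multiple of 20 not exceeding $bW/n$. Our hypotheses on $\alpha$ give $k\ge bW/(2n)$. Put
$$\eta=\alpha k\in[b\mu/4,\ b\mu],\qquad\nu=\eta/1200 .$$

We will choose a depth $J$, a number $\sigma$, and levels $L_0>\dots>L_{J+2}$ of a common sign such that
$$d_j:=L_j-L_{j+1}=\sigma|L_j|,\qquad\frac{10^5}{\eta\tau}\le\sigma\le\frac\nu2,\qquad d_J\le1.\tag{11}$$
The range for $\sigma$ is nonempty because $\kappa$ is large. Let $u_j=\eta d_j/2$ and $\delta=\min_{j\le J+1}u_j/10$. We assume, and verify in Section B.3.6, that
$$\alpha\tau^2\le b\eta\delta,\qquad\zeta\le\mu\delta/(16\tau).\tag{12}$$

A *ladder* has pools $\mathsf P_0,\dots,\mathsf P_{J+1}$ and valves $\mathsf D_0,\dots,\mathsf D_J$. The last pool is a toll state with charge $d_J/4$. We use Lemma 10 to prescribe
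$$x^\circ(\mathsf P_j,1)=L_j,\qquad x^\circ(\mathsf P_j,2)=L_{j+1},$$
$$x^\circ(\mathsf D_j,1)=L_j-d_j/2+u_j,\qquad x^\circ(\mathsf D_j,2)=L_j-d_j/2 .$$
From then on, these states will be visited only when action 1 leads by more than $2\zeta$. Their entries for action 2 never change again. We abbreviate $x(s,1)$ to $x(s)$, and call $x(\mathsf D_j,1)-x(\mathsf D_j,2)$ the *opening* of the valve.

We run $n$ disjoint ladders in rounds of $2W$ steps. In each round, ladder $i\in\{0,\dots,n-1\}$ has two slots of $5k$ steps, beginning at times $5ki$ and $5ki+\lfloor W/2\rfloor$. The agent waits at $o$ at all other times. The slots are disjoint, and their transitions are not replayed after the round ends.

A *shuttle of length $r$ from $s$ to $s'$* moves the agent from $o$ to $s$, makes $r$ round trips $s\to s'\to s$, and returns to $o$. Only its final transition depends on the entries of $o$, and we always bound its effect by $\alpha\tau$. We may therefore analyze each ladder separately.

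#### B.3.4 Creating Value

A *cycle at rung $j$* has two parts.

1. While the opening of $\mathsf D_j$ is below $1.2u_j$, spend a round on one shuttle of length $k/20$ from $\mathsf P_j$ to $\mathsf D_j$.
2. Spend one round on a shuttle of length $2k$ from $\mathsf P_{j+1}$ to $\mathsf D_j$ in the first slot, and a shuttle of length $k$ from $\mathsf P_j$ to $\mathsf D_j$ in the second.

**Lemma 11.** *Suppose a cycle starts with $|x(\mathsf P_i)-L_i|\le4u_i$ for $i=j,j+1$ and with the opening in $[0.1u_j,1.3u_j]$. Then:*

*(i) It lasts at most 30 rounds, only action 1 is taken at the three states, and the opening ends in the same interval.*

*(ii) It lowers $x(\mathsf P_j)$ and raises $x(\mathsf P_{j+1})$, each by an amount in $[u_j/2,3u_j]$.*

*(iii) If $j<J$, it raises $x(\mathsf P_j)+x(\mathsf D_j)+x(\mathsf P_{j+1})$ by at least $\eta u_j/400$.*

**Proof.** Over 30 rounds, each of the three entries receives total step size $O(\eta)$. By induction on time, each stays within $O(\eta d_j)=O(bd_j)$ of its prescribed value. By (11), discounting changes a temporal difference by $O(|L_j|/\tau)=O(bd_j)$.

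Transitions between a pool and the valve therefore have temporal difference $(1+O(b))d_j/2$ when they lead upward and $-(1+O(b))d_j/2$ when they lead downward. The one exception is the toll state, where the upward difference is $(1+O(b))d_J/4$.

Each round of the first part raises the opening by $(1+O(b))u_j/20$. After at most 25 rounds, the opening is some $e\in[1.2u_j,1.3u_j]$.

In the second part, measure time $\theta$ in units of $W$ from the start of the first slot. Each shuttle lasts for time $O(b)$, and each transition is applied at a constant rate for one unit of time. The opening at time $\theta$ is thus
$$e-u_j\big(2[\theta]-[\theta-\tfrac12]\big)+O(bu_j),$$
where $[\cdot]$ denotes clipping to $[0,1]$. The expression in parentheses rises to $1$ at $\theta=1/2$, peaks at $3/2$ at $\theta=1$, and returns to $1$ at $\theta=3/2$. Consequently:

- The valve is visited only when $\theta\le1/2+O(b)$, and then the opening exceeds $0.1u_j$.
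- For $0.9\le\theta\le1.1$, the opening is below $-0.05u_j$.
- The final opening lies in $[0.1u_j,0.4u_j]$.

At the pools, action 1 leads by $(1+O(b))d_j$ throughout. This proves (i).

Up to factors $1+O(b)$, the upper pool loses at most $1.2u_j$ in the first part and $u_j$ in the second. The lower pool gains $2u_j$, or $u_j$ if it is the toll state. This proves (ii).

For (iii), consider an update at which both transitions of a round trip between a pool $\mathsf P$ and $\mathsf D_j$ are in the buffer. Their temporal differences sum to
$$\gamma\,(-\text{opening})_+-\big(x(\mathsf P)+x(\mathsf D_j)\big)/\tau.\tag{13}$$
All $k$ round trips of the last shuttle are in the buffer for $0.9\le\theta\le1.1$, a period containing at least $0.19W$ updates. The first term of (13), which is never negative, thus contributes at least
$$\gamma\cdot0.19W\cdot\frac{\alpha k}W\cdot0.05u_j\ge\frac{\eta u_j}{200}.$$

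The cycle has at most $5k$ round trips. By (11), the second term of (13) costs at most $20\eta|L_j|/\tau=40u_j/(\sigma\tau)\le\eta u_j/800$. At each update, $O(1)$ transitions are unpaired or lead to $o$. By (12), these cost $O(\alpha\tau)\le\eta u_j/800$ in total. ∎

#### B.3.5 Operating the Ladder

Repeatedly find the largest $j$ with $x(\mathsf P_j)\ge L_j$, and act as follows.

- If $j\le J$, run a cycle at rung $j$.
- If $j=J+1$, spend a *toll round* on $k$ self-loops at $\mathsf P_{J+1}$. This lowers its entry by $(1+O(b))u_J/2$.
- If there is no such $j$, spend a round *recharging* $\mathsf P_0$.

In part (a), the levels are negative, and recharging consists of $k$ self-loops at $\mathsf P_0$. Their temporal difference is $(1+O(b))|L_0|/\tau$, so the entry rises by between $u_0/\tau$ and $3u_0$.

In part (b), each ladder has an additional, previously unvisited *battery* state. Recharging is a shuttle of length $\lceil u_0/(\alpha\tau)\rceil\le k$ from $\mathsf P_0$ to the battery. While $y(\text{battery})\ge\tau/4$, this raises $x(\mathsf P_0)$ by between $u_0/6$ and $3u_0$, and lowers $y(\text{battery})$ by at most $2u_0$. The battery thus supports $\lfloor\tau/(8u_0)\rfloor$ recharges.

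An operation lowers a pool only if it starts at or above its level, and raises it only if it starts below. Hence $|x(\mathsf P_j)-L_j|\le4u_j$ between operations, and Lemma 11 always applies.

At a time between operations, let $K_j$ be the number of cycles run at rung $j$. Let $u_jF_j$ be the total by which they have lowered $x(\mathsf P_j)$, so that $K_j/2\le F_j\le3K_j$. The net changes of $x(\mathsf D_j)$ and $x(\mathsf P_{j+1})$ are $O(u_j)$. For $j<J$, Lemma 11(iii) therefore gives
$$u_{j+1}F_{j+1}\ge u_jF_j+K_j\eta u_j/400-O(u_j)\ge(1+\nu)u_jF_j-O(u_j).$$
Since $u_{j+1}\le(1+\nu/2)u_j$, we get $F_j\le(1-\nu/3)F_{j+1}+O(1)$. Iterating,
$$K_j\le6e^{-\nu(J-j)/3}K_J+O(1/\nu).\tag{14}$$

There are $O(K_J+1)$ toll rounds. There are $O(\tau(K_0+1))$ recharges in part (a), and $O(K_0+1)$ in part (b). In part (a), we will take $J\ge3\nu^{-1}\log\tau$. In both parts, (14) then bounds the total number of rounds by $O((K_J+J+\tau)/\nu)$.

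Each cycle at rung $J$ pays the toll at least $2k$ times. There are $n$ ladders, and $nk\ge bW/2$. Suppose $T$ is at least twice the preparation time and at least $CW(J+\tau)/\nu$, and that no battery runs out. Then each ladder has $K_J\ge c\nu T/W$. Since charges are nonnegative and $\mathfrak E$ has probability at least $1/2$,
$$\mathrm{Regret}(T)\ge c_0\,\nu\,d_J\,T\tag{15}$$
for a constant $c_0>0$ depending only on $b$.

#### B.3.6 Choosing the Levels

*Part (a).* Take $\sigma=\nu/2$, $J=\lceil3\nu^{-1}\log\tau\rceil$, and $L_J=-\tau\Delta/16$. Then $d_J=\nu\tau\Delta/32$, so (15) gives $\mathrm{Regret}(T)\ge c\kappa\Delta T$. Moreover $|L_0|\ge|L_J|\tau^{-2}$, so $\delta\ge(\Delta/\tau)^{O(1)}$.

*Part (b).* Take $\sigma=10^5/(\eta\tau)$ and $L_0=\tau/100$, so that $\nu d_j=\frac56(1-\sigma)^j$. Let $J$ be the largest integer with $c_0\nu d_J\ge\epsilon$. For $\epsilon\le c\mu$, we have
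$$d_J\le1,\qquad\delta\ge c\epsilon,\qquad J=\Theta(\mu\tau\log(1/\epsilon)).$$
In particular $e^{\nu J/3}\ge\epsilon^{-c\kappa}$.

If $T\le W\epsilon^{-c\kappa}$, then $K_J\le e^{\nu J/3}$. By (14), only $O(1/\nu)$ recharges are needed, with an implicit constant independent of $b$. The battery supports $\lfloor25/(\eta\sigma)\rfloor\ge\lfloor50/(b\nu)\rfloor$ recharges, which is more when $b$ is small. So (15) applies and gives $\mathrm{Regret}(T)\ge\epsilon T$.

In both parts there are $O(nJ)$ states, and the prescribed values lie in the range required by Lemma 10. The lower bounds on $T$ in the theorem cover the preparation time and the other requirement of (15), and they imply $\iota=O(\log T)$. The upper bounds on $\alpha\log T$ then imply (12) when $C$ is large. ∎

### B.4 Proof of Theorem 7

We may assume $\alpha\iota\le1/4$, since otherwise the bound exceeds $T$. Apply Lemma 2 to the replay table. On $\mathfrak E$, we have $\tilde Q_t\ge q-\tau\Delta_\tau-\zeta$.

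Let $N_t$ be the noise table of Section B.1 for buffer size one, which also satisfies (4) on $\mathfrak E$. We claim that
$$Q_t-q-N_t\ge-\tau\Delta_\tau-2\zeta .$$
The ordinary update preserves this, because its target is at least $-\Delta_\tau-\gamma(\tau\Delta_\tau+2\zeta+\zeta/\tau)$. Taking the minimum with $\tilde Q$ preserves it too. With (1), it follows that
$$V_t(S_{t+1})/\tau\ge\lambda_\pi-\tau_\pi/\tau-2\Delta_\tau-3\zeta/\tau.\tag{16}$$

Let $e_t=R_{t+1}+\gamma V_t(S_{t+1})-V_t(S_t)$. The ordinary update changes the sum of entries by $\alpha e_t$, and taking the minimum can only lower that sum. Hence $\sum_te_t\ge-\tau\mathcal{SA}/\alpha$.

Entries rise by at most $\alpha\tau T$ in total, so they fall by at most $\tau\mathcal{SA}+\alpha\tau T$ in total. Since $V_0(S_0)\ge V_T(S_T)$,
$$\sum_{t<T}\big(V_t(S_t)-V_t(S_{t+1})\big)\ge-\tau\mathcal{SA}-\alpha\tau T .$$
Sum the identity $R_{t+1}=e_t+V_t(S_t)-V_t(S_{t+1})+V_t(S_{t+1})/\tau$, and apply these two bounds and (16). The complement of $\mathfrak E$ contributes at most one to the regret. ∎
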